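# Optimality of equidistant sampling for second moment estimators of Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the second moment estimator of the variance of a stationary Gaussian process can be improved by moving the observation times or changing their weights. When the covariance is a mixture of Gaussian functions, we prove that equal spacing and equal weights minimize all cumulants of the estimator simultaneously, at every mesh, up to an explicit boundary term. At a fixed mesh this design is asymptotically the only minimizer. For bounded spectral densities it also has the best exponential rate for upper deviations. The main tool is a trace inequality which extends the universal optimality of the integer lattice from pair energies to cyclic energies of every order. The results apply to the fractional Ornstein–Uhlenbeck processes of the first kind with $H\ge\frac12$ and of the second kind with $H>\frac12$. For the first kind, optimality at every mesh fails just below $H=\frac12$.

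## 1. Introduction

Berry–Esseen bounds are now available for second moment estimators in many Gaussian models observed at high frequency; see [10, 11, 12]. In these works the observations are equally spaced and equally weighted. We study whether this is the best choice.

Let $Z$ be a centered stationary Gaussian process with covariance $\rho$, and let $X_t=Z_t-e^{-\theta t}Z_0$ with $\theta>0$. A *design* $D$ of size $n$ in $[0,T]$ consists of deterministic times $0\le t_0\le\dots\le t_{n-1}\le T$ and weights $w_j\ge0$ with sum $1$. Its *mesh* is $\Delta=T/n$. It estimates $\rho(0)$ by
$$v_D(Z)=\sum_jw_jZ_{t_j}^2\qquad\text{or}\qquad v_D(X)=\sum_jw_jX_{t_j}^2 .$$
The *grid* $D^*$ has $t_j=j\Delta$ and $w_j=1/n$.

Es-Sebaiy and Chen [12] derive their rates from the second, third and fourth cumulants of $v_{D^*}(Z)$. For a general design and $p\ge2$,
$$\kappa_p(v_D(Z))=c_p\sum_{j_1,\dots,j_p}w_{j_1}\cdots w_{j_p}\,\rho(t_{j_1}-t_{j_2})\cdots\rho(t_{j_p}-t_{j_1}),\qquad c_p=2^{p-1}(p-1)!. \tag{1.1}$$
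Can another design with the same $n$ and $T$ make one of these cumulants smaller, or make a large overestimate less likely?

We answer this in two parts, for covariances that are mixtures of Gaussian functions.

(i) No design improves any cumulant by more than a boundary term (Theorems 3.4 and 3.5). The inequality holds for all $n$ and $T$, with no condition on the gaps or the weights. It also gives the smallest possible discretization error at high frequency, with its constant (Theorems 4.1 and 4.4).

(ii) For bounded spectral densities, no sequence of designs has a better upper large deviation exponent than the grid (Theorem 3.7).

The closest earlier results are the following.

- *Sampling designs.* The advantage of systematic sampling under a convex correlation function goes back to Cochran [6] and Hájek [14]; see [9] for regression with correlated errors. These results concern variances of linear estimators. Our covariances need not be convex, and the fractional examples with $H>\frac12$ are not.
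- *Energy minimization.* Cohn and Kumar [7] proved that $\mathbb Z$ minimizes, among periodic configurations of density one, every pair energy that is completely monotone in the squared distance. See [8] for dimensions 8 and 24, and [13] for related extremal problems on the line. For equal weights, asymptotic optimality in the case $p=2$ of (1.1) is essentially their theorem applied to $\rho^2$. For $p\ge3$, (1.1) is a many-body energy in the sense of [1], and we know of no earlier optimality theorem for it in this class of kernels.
- *Large deviations.* The rate function for the grid is known; see Bryc and Dembo [2]. The new part of (ii) is the bound for all other designs.

Our proof lowers the folded spectral density to a constant, one level at a time, as in reverse water-filling. This reduces all the energies (1.1) to a single family of pair potentials. These potentials oscillate, so the theorem of [7] does not apply to them. We use its linear programming method with new auxiliary functions, whose positivity comes from the minimum principle for the heat equation.

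We do not settle lower deviations, or small meshes when $H<\frac12$. Our cumulants are not standardized, and we do not claim that the grid minimizes the distance to the normal law.

Section 2 collects background material. Section 3 contains the general results and their proofs, and Section 4 treats the two fractional Ornstein–Uhlenbeck processes.

## 2. Elements of spectral analysis of Gaussian quadratic forms

We write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$. To a design we attach the positive semidefinite matrix
$$A_D=\big(T\sqrt{w_jw_l}\,\rho(t_j-t_l)\big)_{j,l}.$$
If $\ell_j$ are its eigenvalues, then $Tv_D(Z)$ has the law of $\sum\ell_jN_j^2$, with independent standard normal $N_j$. Hence, for $z\ge0$ and with values in $[0,\infty]$,
$$T^{p-1}\kappa_p(v_D(Z))=\frac{c_p}{T}\operatorname{tr}A_D^p,\qquad \log\mathbb E\,e^{zTv_D(Z)}=\sum_{p\ge1}\frac{(2z)^p}{2p}\operatorname{tr}A_D^p. \tag{2.1}$$

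For $\phi\in C^1(\mathbb R)$, the map $A\mapsto\operatorname{tr}\phi(A)$ is $C^1$ on symmetric matrices, with gradient $\phi'(A)$. If $\psi$ is convex and $P\ne0$ is positive semidefinite, Jensen's inequality in an eigenbasis of $A$ gives
$$\operatorname{tr}(P\psi(A))\ge(\operatorname{tr}P)\,\psi\Big(\frac{\operatorname{tr}(PA)}{\operatorname{tr}P}\Big). \tag{2.2}$$

The Fourier transform of $e^{-\lambda x^2}$ is $G_\lambda(\xi)=\sqrt{\pi/\lambda}\,e^{-\pi^2\xi^2/\lambda}$. It satisfies
$$\partial_\lambda G_\lambda=\frac1{4\pi^2}\partial_\xi^2G_\lambda,\qquad\int_0^\infty e^{-\lambda y^2}G_\lambda(\xi)\,d\lambda=\frac\pi ye^{-2\pi y|\xi|}\quad(y>0). \tag{2.3}$$
By Jacobi's triple product,
$$\sum_{m\in\mathbb Z}G_\lambda(\xi+m)=\prod_{m\ge1}(1-e^{-2m\lambda})\big(1+2e^{-(2m-1)\lambda}\cos2\pi\xi+e^{-(4m-2)\lambda}\big). \tag{2.4}$$
In particular, this function has a negative derivative on $(0,\frac12)$.

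Finally, we use Selberg's majorant [16]. For $n,b>0$ there is a continuous integrable function $\Psi$, with $\hat\Psi$ supported in $[-b,b]$, such that
$$0\le\Psi-\mathbf 1_{[0,n]}\le2,\qquad\int\Psi=n+\frac1b.$$
Thus $\int\Psi^2\le n+4/b$. Let $x_j\in[0,n]$, let $a_j\ge0$ have sum $n$, and put $W(\xi)=\sum a_je^{2\pi i\xi x_j}$. Then $n\le\sum a_j\Psi(x_j)=\int\hat\Psi W$, and the Cauchy–Schwarz inequality yields
$$\frac1n\int_{-b}^b|W(\xi)|^2d\xi\ge1-\omega(b),\qquad\omega(b):=\frac4{4+nb}. \tag{2.5}$$

## 3. Main results

Throughout this section we work under the following hypothesis.

**Assumption $(\mathcal B)$.** There is a finite nonzero measure $\nu$ on $(0,\infty)$ such that $\rho(t)=\int e^{-\lambda t^2}\nu(d\lambda)$.

The spectral density is then $s=\int G_\lambda\,\nu(d\lambda)$. It is even, and decreasing on $(0,\infty)$. By Bernstein's theorem, $(\mathcal B)$ holds exactly when $Z$ has a nonzero spectral density that is a completely monotone function of $\xi^2$.

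Define the folded density and its moments by
$$F_\Delta(\xi)=\mathbf 1_{\{|\xi|\le1/(2\Delta)\}}\sum_{m\in\mathbb Z}s\Big(\xi+\frac m\Delta\Big),\qquad F_0=s,\qquad M_p(\Delta)=\int_{\mathbb R}F_\Delta^p .$$
We have $M_1(\Delta)=\rho(0)$. For $|\xi|\le1/(2\Delta)$, the monotonicity of $s$ gives
$$0\le F_\Delta(\xi)-s(\xi)\le2\sum_{m\ge1}s\Big(\frac{m-1/2}\Delta\Big)\le2\Delta\rho(0). \tag{3.1}$$
So $M_p(\Delta)$ is finite exactly when $s\in L^p$. If $\Delta_n\to\Delta\in[0,\infty)$, then $F_{\Delta_n}-F_\Delta$ is uniformly bounded. It tends to zero almost everywhere, and in $L^1$ by Scheffé's lemma. Therefore $M_p(\Delta_n)\to M_p(\Delta)$.

The boundary effect will be measured by
$$\chi(x)=1-\frac{\log(1+|x|/2)}{|x|/2},$$
which increases from $0$ to $1$ as $|x|$ increases.

We begin with three lemmas at unit mesh. Put $S(\xi)=\sum_ms(\xi+m)$. By (2.4) and Tonelli's theorem, $S$ is locally absolutely continuous on $(0,\frac12]$, with $S'<0$ almost everywhere. For $0<\beta\le\frac12$, let
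$$s_\beta=s-(S-S(\beta))\mathbf 1_{[-\beta,\beta]},\qquad\rho_\beta=\widehat{s_\beta},\qquad K_\beta(x)=\frac{\sin2\pi\beta x}{\pi x}. \tag{3.2}$$
The periodization of $s_\beta$ is $\min(S,S(\beta))$, and $s_\beta\le S(\beta)$ on $[-\beta,\beta]$. For fixed $\beta$, both $s_\beta$ and $\rho_\beta$ depend linearly on $\nu$. This lets us work with one Gaussian at a time, as in [4].

**Lemma 3.1.** *Let $s=G_\lambda$ and $L(y)=\sum_{m\in\mathbb Z}mG_\lambda(y-m)$. For $0\le\beta\le\frac12$ and $0<u<1$,*
$$L(\beta+u)+L(\beta-u)-2L(\beta)\ge\big(S(\beta+u)-S(\beta)\big)_+ .$$

*Proof.* Fix $u$. Let $J_1(\beta,\lambda)$ be the left side, and put $J_2=J_1-S(\beta+u)+S(\beta)$. We must show that $J_1\ge0$ and $J_2\ge0$. By (2.3), both solve $\partial_\lambda J=(4\pi^2)^{-1}\partial_\beta^2J$.

The function $L$ is odd, and $L(y+1)=L(y)+S(y)$. Consequently $L(\frac12+y)+L(\frac12-y)=S(\frac12+y)$. The boundary values are therefore
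$$J_1(0,\lambda)=0,\qquad J_1(\tfrac12,\lambda)=S(\tfrac12+u)-S(\tfrac12)\ge0,$$
$$J_2(0,\lambda)=S(0)-S(u)\ge0,\qquad J_2(\tfrac12,\lambda)=0.$$
For the initial values, write
$$J_1=\sum_m\big[mG_\lambda(\beta+u-m)+mG_\lambda(\beta-u-m)-2mG_\lambda(\beta-m)\big],$$
$$J_2=\sum_m\big[(m-1)G_\lambda(\beta+u-m)+mG_\lambda(\beta-u-m)+(1-2m)G_\lambda(\beta-m)\big].$$
Whenever a coefficient is negative, the corresponding argument of $G_\lambda$ has modulus at least $\min(u,1-u)$. The sum of these terms tends to zero as $\lambda\downarrow0$, uniformly in $\beta\in[0,\frac12]$. Apply the minimum principle on $[0,\frac12]\times[\lambda_0,\lambda]$ and let $\lambda_0\downarrow0$. ∎

The next lemma supplies the auxiliary function. Writing an interpolation remainder as a truncated Laplace transform is a device from Beurling–Selberg theory; see [3].

**Lemma 3.2.** *Let $s=G_\lambda$ and $0<\beta<\frac12$. Then $K_\beta\rho_\beta=r+g$, where $r$ and $g$ are even, continuous and integrable, and:*

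*(a) $0\le r\le2\beta$, and $r>0$ on $(-1,1)$;*

*(b) $\hat g$ is $C^1$, vanishes outside $(-1,1)$, and satisfies*
$$0\le-\hat g'(\xi)\le s_\beta(\xi-\beta)-s_\beta(\xi+\beta)\qquad(\xi>0);$$

*(c) $r(0)+\hat g(0)=2\beta S(\beta)$.*

*Proof.* Take independent standard exponential variables $E_m,E_m'$ and independent Bernoulli variables $\epsilon_m$ with mean $1-4\beta^2$, and put $U=\sum_{m\ge1}m^{-2}(E_m+\epsilon_mE_m')$. The product formula for $\sinh$ gives
$$2\beta\,\mathbb E\,e^{-y^2U}=2\beta\prod_{m\ge1}\frac{1+4\beta^2y^2/m^2}{(1+y^2/m^2)^2}=\frac{\pi y\sinh2\pi\beta y}{\sinh^2\pi y}. \tag{3.3}$$
The variable $U$ has no atoms, and $\mathbb P(U<\lambda)>0$. Define
$$r(x)=2\beta\Big(\frac{\sin\pi x}{\pi x}\Big)^2\mathbb E\big[e^{-(\lambda-U)x^2};\,U<\lambda\big],\qquad g=K_\beta\rho_\beta-r .$$
Then (a) holds. The function $g$ is integrable because $K_\beta$ and $\rho_\beta$ belong to $L^2$.

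Set $\eta(\xi)=2\beta\,\mathbb E[G_{\lambda-U}(\xi);\,U<\lambda]$. This function is even, integrable, and nonincreasing on $(0,\infty)$. Since $\hat r=(1-|\cdot|)_+*\eta$,
$$-\hat r'(\xi)=\int_{\xi-1}^\xi\eta-\int_\xi^{\xi+1}\eta\ge0\qquad(\xi>0). \tag{3.4}$$
The Fourier transform of $K_\beta\rho_\beta$ is $h=\mathbf 1_{[-\beta,\beta]}*s_\beta$, so $-h'(\xi)=s_\beta(\xi-\beta)-s_\beta(\xi+\beta)$. With (3.4), this proves the upper bound in (b).

For real $\xi$, put
$$Q(\xi)=\sum_{m\ge1}m\big[G_\lambda(\xi+m-\beta)-G_\lambda(\xi+m+\beta)\big].$$
We claim that
$$Q(\xi)=\int_\xi^\infty\eta\qquad(\xi\ge0). \tag{3.5}$$
For $\xi>0$, both sides are continuous in $\lambda$. Multiply them by $e^{-\lambda y^2}$ and integrate in $\lambda$. By (2.3), (3.3) and $\sum_{m\ge1}me^{-2\pi my}=(4\sinh^2\pi y)^{-1}$, both integrals equal
$$\frac{\pi\sinh2\pi\beta y}{2y\sinh^2\pi y}\,e^{-2\pi y\xi}.$$
Uniqueness of Laplace transforms gives (3.5) for $\xi>0$, and continuity gives it at $0$.

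Directly from the series,
$$Q(\xi-1)-2Q(\xi)+Q(\xi+1)=G_\lambda(\xi-\beta)-G_\lambda(\xi+\beta).$$
Combining this with (3.2), (3.4) and (3.5), we find for $\xi>0$ that
$$-\hat g'(\xi)=Q(\xi-1)-\int_{\xi-1}^\infty\eta-\big(S(\xi-\beta)-S(\beta)\big)\mathbf 1_{\{\xi\le2\beta\}}. \tag{3.6}$$
For $\xi\ge1$ the right side is zero. Since $\hat g$ vanishes at infinity, it vanishes on $[1,\infty)$.

Now let $\xi=1-u$ with $0<u<1$. We have
$$\int_{-u}^\infty\eta=2Q(0)-Q(u),\qquad Q(u)+Q(-u)=L(\beta+u)+L(\beta-u),\qquad Q(0)=L(\beta).$$
Moreover $S(\xi-\beta)=S(\beta+u)$, and this is at least $S(\beta)$ exactly when $\xi\le2\beta$. Thus (3.6) becomes
$$-\hat g'(1-u)=L(\beta+u)+L(\beta-u)-2L(\beta)-\big(S(\beta+u)-S(\beta)\big)_+ ,$$
which is nonnegative by Lemma 3.1. This proves (b).

Finally, sum $h=\hat r+\hat g$ over $\mathbb Z$. The periodization of $s_\beta$ equals $S(\beta)$ on $[-\beta,\beta]$, so $\sum h(m)=2\beta S(\beta)$. Also $\sum\hat r(m)=\int\eta=r(0)$ and $\sum\hat g(m)=\hat g(0)$. This proves (c). ∎

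**Lemma 3.3.** *Assume $(\mathcal B)$ and let $0<\beta<\frac12$. There is a continuous function $r_\beta\ge0$, positive on $(-1,1)$, with the following property. For all $n$, all $x_0,\dots,x_{n-1}\in[0,n]$ and all $a_j\ge0$ with sum $n$,*
$$\frac1n\sum_{j,l}a_ja_l(K_\beta\rho_\beta)(x_j-x_l)\ge2\beta S(\beta)\chi(n\beta)+\delta_\beta,$$
*where*
$$\delta_\beta=\frac{r_\beta(0)}n\sum_j(a_j-1)^2+\frac1n\sum_{j\ne l}a_ja_l\,r_\beta(x_j-x_l)\ge0 .$$

*Proof.* It suffices to treat $s=G_\lambda$, with $r_\beta=r$ from Lemma 3.2, and then integrate against $\nu$. Since $\sum a_j^2=n+\sum(a_j-1)^2$, the contribution of $r$ to the left side is $r(0)+\delta_\beta$.

By Fourier inversion, Lemma 3.2(b) and (2.5), the contribution of $g$ is
$$\frac1n\int\hat g\,|W|^2=\int_0^\infty(-\hat g'(b))\,\frac1n\int_{-b}^b|W(\xi)|^2d\xi\,db\ge\hat g(0)-\int_0^\infty\big[s_\beta(b-\beta)-s_\beta(b+\beta)\big]\omega(b)\,db .$$
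The last integral equals
$$\int_0^{2\beta}s_\beta(b-\beta)\omega(b)\,db-\int_0^\infty s(b+\beta)\big[\omega(b)-\omega(b+2\beta)\big]db .$$
As $\omega$ decreases, this is at most
$$S(\beta)\int_0^{2\beta}\omega(b)\,db=2\beta S(\beta)\big(1-\chi(n\beta)\big).$$
Add the two contributions and use Lemma 3.2(c). ∎

### 3.1. Optimality for all cumulants

**Theorem 3.4.** *Assume $(\mathcal B)$. Let $\phi\in C^1(\mathbb R)$ satisfy $\phi(0)=0$, with $\phi'$ nonnegative, nondecreasing and convex. For all $n\ge1$ and $T>0$, and every design $D$ of size $n$ in $[0,T]$,*
$$\frac1T\operatorname{tr}\phi(A_D)\ge\int_{\mathbb R}\frac{\phi\big(\chi(T\xi)F_\Delta(\xi)\big)}{\chi(T\xi)}\,d\xi . \tag{3.7}$$
*The grid satisfies*
$$\frac1T\operatorname{tr}\phi(A_{D^*})\le\int_{\mathbb R}\phi(F_\Delta(\xi))\,d\xi . \tag{3.8}$$

Admissible functions include $u_+^p$ for every real $p\ge2$, and $(u-\tau)_+^2$ for every $\tau\ge0$.

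*Proof.* Replace $t_j$ by $x_j=t_j/\Delta$ and $\rho$ by $\Delta\rho(\Delta\,\cdot)$. This preserves $(\mathcal B)$ and $A_D$, and replaces $s$ by $s(\cdot/\Delta)$. We may therefore assume $\Delta=1$ and $T=n$. Put $a_j=nw_j$ and
$$A_\beta=\big(\sqrt{a_ja_l}\,\rho_\beta(x_j-x_l)\big)_{j,l},\qquad P_\beta=\big(\sqrt{a_ja_l}\,K_\beta(x_j-x_l)\big)_{j,l}.$$
The matrix $P_\beta$ is positive semidefinite, with trace $2\beta n$. From (3.2),
$$A_{0+}=A_D,\qquad\frac{d}{d\beta}A_\beta=S'(\beta)P_\beta\quad\text{a.e.},\qquad\operatorname{tr}A_{1/2}=nS(\tfrac12).$$
Hence
$$\operatorname{tr}\phi(A_D)=\operatorname{tr}\phi(A_{1/2})+\int_0^{1/2}|S'(\beta)|\operatorname{tr}\big(P_\beta\phi'(A_\beta)\big)\,d\beta .$$
Apply (2.2) to the first term with $(\psi,P)=(\phi,I)$, and to the integrand with $(\psi,P)=(\phi',P_\beta)$. Lemma 3.3 bounds $n^{-1}\operatorname{tr}(P_\beta A_\beta)$ from below, and $\phi'$ is nondecreasing. We obtain
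$$\frac1n\operatorname{tr}\phi(A_D)\ge\phi(S(\tfrac12))+\int_0^{1/2}2\beta\,|S'(\beta)|\,\phi'\Big(S(\beta)\chi(n\beta)+\frac{\delta_\beta}{2\beta}\Big)d\beta . \tag{3.9}$$

Drop $\delta_\beta$, write $2\beta=\int\mathbf 1_{\{|\xi|<\beta\}}d\xi$, and use $\chi(n\beta)\ge\chi(n\xi)$ for $|\xi|<\beta$. The right side of (3.9) is then at least
$$\int_{-1/2}^{1/2}\Big[\int_0^{S(1/2)}\phi'(\tau)\,d\tau+\int_{S(1/2)}^{S(\xi)}\phi'(\chi(n\xi)\tau)\,d\tau\Big]d\xi\ \ge\ \int_{-1/2}^{1/2}\int_0^{S(\xi)}\phi'(\chi(n\xi)\tau)\,d\tau\,d\xi .$$
This is (3.7).

Inequality (3.8) is the classical bound for Toeplitz matrices. Let $u_j(\xi)$ be the trigonometric polynomials whose coefficient vectors form an orthonormal eigenbasis of $A_{D^*}$. With integrals over $[-\frac12,\frac12]$, we have $\ell_j=\int S|u_j|^2$, $\int|u_j|^2=1$ and $\sum_j|u_j|^2=n$. Jensen's inequality gives $\sum\phi(\ell_j)\le n\int\phi(S)$. ∎

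From now on, $D_n$ is a design of size $n$ in $[0,T_n]$, $\Delta_n=T_n/n$, and $D_n^*$ is the corresponding grid.

**Theorem 3.5.** *Assume $(\mathcal B)$, and let $p\ge2$ be an integer with $s\in L^p$.*

*(i) For all $n$ and $T$,*
$$c_p\big(M_p(\Delta)-R_p\big)\le\inf_DT^{p-1}\kappa_p(v_D(Z))\le T^{p-1}\kappa_p(v_{D^*}(Z))\le c_pM_p(\Delta),$$
*where $R_p=(p-1)\int F_\Delta(\xi)^p(1-\chi(T\xi))\,d\xi$. Uniformly for $\Delta\le1$ and $T\ge2$,*
$$R_p\le C\begin{cases}T^{-1}\log^2T&\text{if }s\text{ is bounded},\\ T^{pa-1}&\text{if }s(\xi)=O(|\xi|^{-a})\text{ at }0,\text{ with }0<pa<1.\end{cases}$$

*(ii) If $T_n\to\infty$ and $\Delta_n\to\Delta\in[0,\infty)$, then for every sequence of designs*
$$\liminf_nT_n^{p-1}\kappa_p(v_{D_n}(Z))\ge c_pM_p(\Delta)=\lim_nT_n^{p-1}\kappa_p(v_{D_n^*}(Z)).$$

*(iii) If $\Delta_n=\Delta>0$ is fixed and $T_n^{p-1}\kappa_p(v_{D_n}(Z))\to c_pM_p(\Delta)$, then*
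$$\frac1n\sum_{j=0}^{n-1}(nw_j-1)^2+\frac1n\sum_{j=0}^{n-2}|t_{j+1}-t_j-\Delta|\longrightarrow0. \tag{3.10}$$

*(iv) Parts (ii) and (iii) hold with $X$ in place of $Z$, for designs such that $T_n\sum_jw_je^{-2\theta t_j}$ stays bounded. The grid has this property.*

*Proof.* (i) Apply Theorem 3.4 with $\phi(u)=u_+^p$, and use (2.1) and $\chi^{p-1}\ge1-(p-1)(1-\chi)$. By (3.1), the region $|\xi|>1$ contributes at most $C(1-\chi(T))\le CT^{-1}\log T$ to $R_p$. The region $|\xi|\le1$ contributes at most
$$CT^{pa-1}\int_0^Tx^{-pa}(1-\chi(x))\,dx,$$
with $a=0$ in the bounded case. Both estimates follow.

(ii) Use Fatou's lemma in (3.7), and $M_p(\Delta_n)\to M_p(\Delta)$ in (3.8).

(iii) Take $\Delta=1$, and suppose that the expression in (3.10) stays away from zero along a subsequence. By Tonelli's theorem,
$$S(\tfrac12)^p+\int_0^{1/2}2\beta\,|S'(\beta)|\,pS(\beta)^{p-1}d\beta=M_p(1)<\infty.$$
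Fatou's lemma in (3.9) therefore forces $\liminf\delta_\beta=0$ along that subsequence, for almost every $\beta$. Fix such a $\beta$ and a further subsequence on which $\delta_\beta\to0$.

The first sum in (3.10) then tends to zero, so all but $o(n)$ of the $a_j$ exceed $\frac12$. For each $\varepsilon\in(0,1)$, the function $r_\beta$ has a positive minimum on $[0,1-\varepsilon]$. Hence only $o(n)$ of the gaps $d_j=t_{j+1}-t_j$ are at most $1-\varepsilon$, and $\sum(1-d_j)_+=o(n)$. Since $\sum d_j\le n$,
$$\sum|d_j-1|\le1+2\sum(1-d_j)_+=o(n),$$
a contradiction.

(iv) Write $A_D=B^*B$, where $B:\mathbb R^n\to L^2(\Omega)$ is given by $Bc=\sqrt T\sum\sqrt{w_j}\,c_jZ_{t_j}$. Formula (2.1) also holds for $X$, with the analogous matrix $A_D^X$. Replacing $Z$ by $X$ changes $B$ by a rank one operator of norm $(\rho(0)T\sum w_je^{-2\theta t_j})^{1/2}$. The triangle inequality for the Schatten norm of order $2p$ gives
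$$\Big|\big(T^{-1}\operatorname{tr}(A_D^X)^p\big)^{1/(2p)}-\big(T^{-1}\operatorname{tr}A_D^p\big)^{1/(2p)}\Big|\le CT^{-1/(2p)}\to0 .$$
For the grid, $T\sum w_je^{-2\theta t_j}\le\Delta/(1-e^{-2\theta\Delta})$. ∎

If $s\notin L^p$, the same use of Fatou's lemma shows that $T_n^{p-1}\kappa_p(v_{D_n}(Z))\to\infty$ for every sequence of designs as in (ii).

The next lemma describes the optimal constant at high frequency. Here $\zeta$ is the Riemann zeta function.

**Lemma 3.6.** *In the setting of Theorem 3.5, suppose that $s(\xi)\sim b|\xi|^{-1-\alpha}$ at infinity, with $b,\alpha>0$. As $\Delta\to0$,*
$$M_p(\Delta)=M_p(0)+\big(2pb\,\zeta(1+\alpha)M_{p-1}(0)+o(1)\big)\Delta^{1+\alpha}.$$

*Proof.* On $|\xi|\le1/(2\Delta)$, put $e=F_\Delta-s$. Then $\Delta^{-1-\alpha}e$ is uniformly bounded and converges pointwise to $2b\zeta(1+\alpha)$. Expand $(s+e)^p$. The term $ps^{p-1}e$ gives the stated correction, by dominated convergence. The terms $s^{p-j}e^j$ with $2\le j<p$ contribute $O(\Delta^{2+2\alpha})$. The integral of $e^p$, and that of $s^p$ over $|\xi|>1/(2\Delta)$, are $O(\Delta^{p(1+\alpha)-1})=O(\Delta^{1+2\alpha})$. ∎

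### 3.2. Optimality for upper deviations

Suppose that $s$ is bounded. For $z\ge0$ and $x>\rho(0)$, define
$$\Lambda_\Delta(z)=\sum_{p\ge1}\frac{(2z)^p}{2p}M_p(\Delta),\qquad I_\Delta(x)=\sup_{z\ge0}\{zx-\Lambda_\Delta(z)\}.$$
The series equals $-\frac12\int\log(1-2zF_\Delta)$ when $2zF_\Delta(0)\le1$, and is infinite otherwise. In particular $0<I_\Delta(x)<\infty$.

**Theorem 3.7.** *Assume $(\mathcal B)$ with $s$ bounded. Let $T_n\to\infty$, $\Delta_n\to\Delta\in[0,\infty)$ and $x>\rho(0)$. For every sequence of designs,*
$$\liminf_n\frac1{T_n}\log\mathbb P\big(v_{D_n}(Z)\ge x\big)\ge-I_\Delta(x)=\lim_n\frac1{T_n}\log\mathbb P\big(v_{D_n^*}(Z)\ge x\big).$$

*Proof.* Write $v=v_{D_n}(Z)$ and $\Lambda^{(n)}(z)=T_n^{-1}\log\mathbb E\,e^{zT_nv}$. Fix $\varepsilon>0$ and put $y=x+\varepsilon$. The derivative of $\Lambda^{(n)}$ increases from $\rho(0)$ to infinity on $[0,1/(2\|A_{D_n}\|))$, so it equals $y$ at some point $z_n$. Since $\|A_{D_n}\|\ge\operatorname{tr}A_{D_n}^2/\operatorname{tr}A_{D_n}$, Theorem 3.5(ii) gives
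$$\limsup_n z_n\le\bar z:=\frac{\rho(0)}{2M_2(\Delta)}.$$

Let $\tilde{\mathbb P}$ be the probability with density proportional to $e^{z_nT_nv}$. Under $\tilde{\mathbb P}$, the variable $v$ has the law of $\sum b_jN_j^2$, where $b_j\ge0$ and $\sum b_j=y$. We claim that $\tilde{\mathbb P}(|v-y|\le\varepsilon)\ge c$, with $c>0$ depending only on $y$ and $\varepsilon$.

The terms with $b_j\le\varepsilon^2/(16y)$ have total variance at most $\varepsilon^2/8$. Their sum is therefore within $\varepsilon/2$ of its mean with probability at least $\frac12$. There are at most $16y^2/\varepsilon^2$ other terms, and for each of them we require $|N_j^2-1|\le\varepsilon/(2y)$. Independence proves the claim.

Undoing the change of measure, we get
$$\mathbb P(v\ge x)\ge c\exp\big\{-T_n\big[z_n(x+2\varepsilon)-\Lambda^{(n)}(z_n)\big]\big\}.$$
Along any subsequence on which $z_n\to z$, formula (2.1), Theorem 3.5(ii) and Fatou's lemma for series give $\liminf\Lambda^{(n)}(z_n)\ge\Lambda_\Delta(z)$. So the lower limit in the theorem is at least $-I_\Delta(x)-2\varepsilon\bar z$. Let $\varepsilon\downarrow0$.

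For the grid, (3.8) and Markov's inequality give
$$\mathbb P(v\ge x)\le\exp\{-T_n[zx-\Lambda_{\Delta_n}(z)]\}.$$
We have $M_p(\Delta_n)\le\rho(0)F_{\Delta_n}(0)^{p-1}$ and $F_{\Delta_n}(0)\to F_\Delta(0)$. Hence $\Lambda_{\Delta_n}(z)\to\Lambda_\Delta(z)$ whenever $2zF_\Delta(0)<1$. By monotone convergence, these values of $z$ suffice in the definition of $I_\Delta$. This gives the matching upper bound. ∎

## 4. Applications to Gaussian Ornstein–Uhlenbeck processes

We now verify $(\mathcal B)$ for the two models of [12]. In both, the spectral density satisfies
$$s(\xi)\sim b_H|\xi|^{-1-2H}\quad(|\xi|\to\infty),\qquad b_H=\frac{\Gamma(2H+1)\sin\pi H}{(2\pi)^{1+2H}}. \tag{4.1}$$
The functional equation of $\zeta$ gives $2b_H\zeta(1+2H)=|\zeta(-2H)|$.

### 4.1. Fractional Ornstein–Uhlenbeck process of the first kind

Let $Z_t^\theta=\int_{-\infty}^te^{-\theta(t-u)}dB_u^H$, where $B^H$ is a fractional Brownian motion and $\theta>0$. By [5], its spectral density is
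$$s(\xi)=\Gamma(2H+1)\sin(\pi H)\,\frac{|2\pi\xi|^{1-2H}}{\theta^2+4\pi^2\xi^2}. \tag{4.2}$$

**Theorem 4.1.** *Let $H\ge\frac12$, and let $p\ge2$ be an integer with $p(2H-1)<1$. Then Theorem 3.5 applies to $Z^\theta$. If $\Delta_n\to0$ and $T_n\to\infty$, then both $\inf_DT_n^{p-1}\kappa_p(v_D(Z^\theta))$ and the value for the grid equal*
$$c_pM_p(0)+c_p\big(p\,|\zeta(-2H)|\,M_{p-1}(0)+o(1)\big)\Delta_n^{1+2H}+O(\varepsilon_n). \tag{4.3}$$
*Here $\varepsilon_n=T_n^{p(2H-1)-1}$ for $H>\frac12$, and $\varepsilon_n=T_n^{-1}\log^2T_n$ for $H=\frac12$. For $H=\frac12$, Theorem 3.7 also applies.*

*Proof.* The functions $u^{1/2-H}$ and $(\theta^2+4\pi^2u)^{-1}$ are completely monotone, and so is their product. Thus $(\mathcal B)$ holds. Moreover $s\in L^p$ exactly when $p(2H-1)<1$, and $s$ is bounded when $H=\frac12$. Combine Theorem 3.5(i), Lemma 3.6 and (4.1). ∎

**Remark 4.2.** For the grid, [12] bounds the third cumulant of $\sqrt T(v_{D}(Z^\theta)-\rho(0))$ by $CT^{-1/2}$ when $H<\frac23$, and the fourth by $CT^{-1}$ when $H<\frac58$. For $H\ge\frac12$ in these ranges, the asymptotic constants at mesh $\Delta$ are $8M_3(\Delta)$ and $48M_4(\Delta)$, and no design lowers them.

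The restriction $H\ge\frac12$ cannot be relaxed to $H\ge H_0$ for any $H_0<\frac12$.

**Proposition 4.3.** *For every $H<\frac12$ sufficiently close to $\frac12$, there is a mesh at which the grid does not minimize the asymptotic variance of $v_D(Z^\theta)$.*

*Proof.* By scaling, take $\theta=1$. Put $\epsilon=H(1-2H)$. Fourier inversion in (4.2) gives $\rho''-\rho=\epsilon t^{2H-2}$ on $(0,\infty)$. Since $\rho$ is bounded, for $t\ge1$ we have
$$\rho(t)=a_He^{-t}-\epsilon q(t),\qquad q(t)=\frac12\int_1^\infty e^{-|t-u|}u^{2H-2}du .$$
Here $q(t)\sim t^{2H-2}$ at infinity, uniformly in $H\le\frac12$. As $H\uparrow\frac12$, we have $\epsilon\to0$ and $\rho(1)\to1/(2e)$, so $a_H\to\frac12$. Hence $\rho$ has a zero $t_*>1$, and $t_*\to\infty$. Uniformly for $t\ge1.1\,t_*$,
$$\rho(t)=-\epsilon q(t)\Big(1-e^{t_*-t}\frac{q(t_*)}{q(t)}\Big)=-\epsilon t^{2H-2}(1+o(1)).$$

For equal weights and constant spacing $d$, the quantity $n\operatorname{Var}v_D$ tends to $2\rho(0)^2+4\sum_{m\ge1}\rho(md)^2$. Take $\Delta=1.1\,t_*$, and compare the grid with the design $t_j=jt_*$, which also lies in $[0,n\Delta]$. As $H\uparrow\frac12$,
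$$\frac{\sum_{m\ge1}\rho(mt_*)^2}{\sum_{m\ge1}\rho(m\Delta)^2}\longrightarrow\frac{1.21\,(\zeta(2)-1)}{\zeta(2)}<1 .\qquad∎$$

### 4.2. Fractional Ornstein–Uhlenbeck process of the second kind

Let $H\in(\frac12,1)$, $\mu>0$ and $a_u=He^{u/H}$. The stationary process of the second kind [15] is
$$Z_t^\mu=\int_{-\infty}^te^{-\mu(t-u)}e^{-u}\,dB^H_{a_u}.$$
Its variance is $f^{-1}(\mu)$, where $f$ is the decreasing bijection of $(0,\infty)$ defined by
$$f^{-1}(u)=\frac{(2H-1)H^{2H}}u\,\mathrm B(1-H+uH,\,2H-1)$$
and $\mathrm B$ is the beta function; see [12]. The drift estimator attached to a design is $f(v_D(Z^\mu))$.

**Theorem 4.4.** *Theorems 3.5 and 3.7 apply to $Z^\mu$ for every $H\in(\frac12,1)$ and every integer $p\ge2$. Expansion (4.3) holds for $Z^\mu$, with $\varepsilon_n=T_n^{-1}\log^2T_n$. Moreover, if $T_n\to\infty$, $\Delta_n\to\Delta\in[0,\infty)$ and $0<u<\mu$, then every sequence of designs satisfies*
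$$\liminf_n\frac1{T_n}\log\mathbb P\big(f(v_{D_n}(Z^\mu))\le u\big)\ge-I_\Delta\big(f^{-1}(u)\big),$$
*and the grid attains this bound.*

*Proof.* Change variables in the kernel $H(2H-1)|x-y|^{2H-2}$ of fractional noise. This shows that the noise $e^{-u}dB^H_{a_u}$ has covariance kernel
$$k(t)=(2H-1)H^{2H-1}\Big|2\sinh\frac t{2H}\Big|^{2H-2}=H(2H-1)|t|^{2H-2}\prod_{m\ge1}\Big(1+\frac{t^2}{(2\pi Hm)^2}\Big)^{2H-2}.$$
Every factor is completely monotone in $t^2$, so $k$ is too. Since $k$ is integrable, $\hat k$ is bounded and completely monotone in $\xi^2$. The same is then true of
$$s(\xi)=\frac{\hat k(\xi)}{\mu^2+4\pi^2\xi^2}.$$
Thus $(\mathcal B)$ holds with a bounded spectral density.

The substitution $x=e^{-t/H}$ gives
$$\hat k(\xi)=2(2H-1)H^{2H}\operatorname{Re}\mathrm B(1-H+2\pi iH\xi,\,2H-1).$$
By Stirling's formula, $\hat k(\xi)\sim\Gamma(2H+1)\sin(\pi H)|2\pi\xi|^{1-2H}$, which is (4.1). Expansion (4.3) now follows from Theorem 3.5(i) and Lemma 3.6. The last assertion is Theorem 3.7 with $x=f^{-1}(u)>\rho(0)$. ∎

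**Remark 4.5.** The optimal design does not depend on $\mu$, $H$, the order $p$ or the level $u$. It can therefore be used without any preliminary estimate of the parameters.
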